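# A Short Proof of the Lower Bound for the Kullback-Leibler Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the lower bound $\frac{n(d-1)}{2}\ln T-C$ of Dzhamtyrova and Kalnishkan on the regret w.r.t. regularised softmax linear predictors under Kullback-Leibler loss. The proof uses Jensen's inequality, the Cauchy-Schwarz inequality, and a one-dimensional Gaussian integral, and it yields an explicit $C$. We also shorten the proof of the matching upper bound.

**Keywords:** On-line learning, competitive prediction, lower bounds, Hellinger affinity.

## 1. Introduction

This paper is about on-line prediction of distributions on $d$ classes. On each step a learner is shown a signal from $\mathbb{R}^n$, announces a distribution, and pays the Kullback-Leibler loss when the outcome arrives. Its total loss over $T$ steps is compared with that of the best softmax linear predictor, which is charged an extra $a\|\theta\|^2$ for its parameter $\theta$.

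Dzhamtyrova and Kalnishkan (2021) showed that a single random process forces every learner to have expected regret at least $\frac{n(d-1)}{2}\ln T-C$ for all $T$. Their proof computes the optimal strategy for a Dirichlet mixture and expands its loss to the third order. It then controls the remainder by Hoeffding's inequality and checks that the error terms are integrable near the boundary of the simplex.

We prove the same theorem without finding or analysing an optimal strategy. The idea is to take square roots of probabilities. The learner then becomes a fixed unit vector, and the source of the outcomes becomes a random unit vector. Their expected inner product is at most the length of the mean of the random vector, and a Gaussian integral bounds that length. Section 4 contains the whole proof.

### 1.1. Related Work

Logarithmic upper bounds for this game are due to Foster et al. (2018) and Dzhamtyrova and Kalnishkan (2019, 2021). From the last paper we keep the outline of the construction: the signals cycle through a basis, the outcome probabilities are drawn at random, and the competitor knows them. Shamir (2020, Theorem 7) obtains the same leading term for box-constrained competitors by using grids of distinguishable parameters. That bound has a factor $1-o(1)$ in place of an additive constant.

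A cost of $\frac12\ln T$ per parameter is classical in universal coding (Rissanen, 1984; Clarke and Barron, 1990; Xie and Barron, 1997). If the prior keeps $\theta$ bounded, the regulariser costs only a constant, and methods from that area apply. The two shortest we know both start by reducing the problem to the mutual information between the parameter and the outcomes.

The first method bounds this information through differential entropy and the mean squared error of an estimator (Davisson et al., 1981; Polyanskiy and Wu, 2025). Aggarwal (2026) recently used it for binary logistic prediction. The second, due to Haussler and Opper (1997), bounds it through Hellinger affinities and is the closest to our argument.

Inequality (3) below is also classical in substance. It expresses the fact that the cutoff rate of a channel, or information of order $1/2$, does not exceed the mutual information (Gallager, 1965; Sibson, 1969). We claim no novelty for these tools. Our contribution is to apply this crude inequality directly to the learner, with a prior that is uniform in the square roots of the probabilities. This already gives the sharp coefficient and takes care of the regulariser. Remark 3 compares the arguments.

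## 2. Preliminaries

### 2.1. Games and Losses

Signals belong to $\mathbb{R}^n$. Predictions and outcomes belong to the simplex $\Delta\subseteq\mathbb{R}^d$ of probability vectors, whose set of vertices is $V=\{e_1,\dots,e_d\}$. The loss function is

$$\lambda(\gamma,y)=\sum_{i:\,y^{(i)}>0}y^{(i)}\ln\frac{y^{(i)}}{\gamma^{(i)}}\in[0,+\infty].$$

In particular, $\lambda(\gamma,e_i)=-\ln\gamma^{(i)}$.

A *strategy* $\mathcal S$ maps $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$ to a prediction $\gamma_t\in\Delta$, and $\mathrm{Loss}_{\mathcal S}(T)=\sum_{t=1}^T\lambda(\gamma_t,y_t)$. Vectors are columns, a prime denotes transposition, norms are Euclidean, and $e^{-\infty}=0$.

### 2.2. Competitors

A vector $\theta\in\mathbb{R}^{nd}$ with blocks $\theta_1,\dots,\theta_d\in\mathbb{R}^n$ defines a competitor. It answers a signal $x$ with the distribution $\xi(\theta,x)$ given by

$$\xi_i(\theta,x)=\frac{e^{\theta_i'x}}{\sum_{l=1}^d e^{\theta_l'x}},\qquad i=1,\dots,d.$$

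Its cumulative loss is denoted by $\mathrm{Loss}_\theta(T)$. The *regret* of a strategy $\mathcal S$ is

$$R_{\mathcal S}(T)=\mathrm{Loss}_{\mathcal S}(T)-\inf_{\theta\in\mathbb{R}^{nd}}\left(\mathrm{Loss}_\theta(T)+a\|\theta\|^2\right).$$

Throughout, $k=n(d-1)$.

## 3. Loss Bounds

The main result is Theorem 1 of Dzhamtyrova and Kalnishkan (2021), with the constant made explicit.

**Theorem 1** *Let $n\ge1$ and $d\ge2$ be integers and let $a>0$. There exist signals $x_1,x_2,\dots$ of norm 1 and a random process of outcomes $Y_1,Y_2,\dots$ such that, for all strategies $\mathcal S$ and all $T=1,2,\dots$,*

$$\mathbf E\,R_{\mathcal S}(T)\ge\frac{n(d-1)}{2}\ln T-C,$$

*where $C=\frac{n(d-1)}{2}\ln(8\pi nd)+n+a\,nd\,\ln^2(4d)$.*

The proof is in Section 4.

The bound is attained, up to a constant, by the Bayesian strategy $\mathcal B_a$ of Dzhamtyrova and Kalnishkan (2019). Let $p_0(\theta)=(a/\pi)^{nd/2}e^{-a\|\theta\|^2}$ and $W_t=\int e^{-\mathrm{Loss}_\theta(t)}p_0(\theta)\,d\theta$. On step $t$ this strategy predicts

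$$\gamma_t=\frac1{W_{t-1}}\int_{\mathbb{R}^{nd}}\xi(\theta,x_t)\,e^{-\mathrm{Loss}_\theta(t-1)}p_0(\theta)\,d\theta. \tag{1}$$

**Theorem 2** *For all $T\ge1$, all signals $x_t\in\mathbb{R}^n$, and all outcomes $y_t\in\Delta$,*

$$R_{\mathcal B_a}(T)\le\frac{d-1}{2}\ln\det\left(I+\frac{G}{4a}\right)\le\frac{n(d-1)}{2}\ln\left(1+\frac{\sum_{t=1}^T\|x_t\|^2}{4an}\right),$$

*where $G=\sum_{t=1}^Tx_tx_t'$.*

This implies Theorem 2 of Dzhamtyrova and Kalnishkan (2021), which has $2I$ in place of $I$ and an additional term $\frac n2\ln(2d-1)$. We prove it in Section 5. It plays no part in the proof of Theorem 1.

## 4. Proof of the Lower Bound

**The process.** Let $u_1,\dots,u_n$ be the standard basis of $\mathbb{R}^n$. Let $j(t)$ run cyclically through $1,\dots,n$, and take $x_t=u_{j(t)}$.

Draw $k$ numbers $r_{ji}$, where $1\le j\le n$ and $1\le i\le d-1$, independently and uniformly from $\left[\frac1{2\sqrt d},\frac1{\sqrt d}\right]$. Choose $r_{jd}>0$ so that $r_j=(r_{j1},\dots,r_{jd})'$ is a unit vector. Then $r_{jd}^2\ge1/d$, so all the squares $r_{ji}^2$ lie in $\left[\frac1{4d},1\right]$. Given $r=(r_1,\dots,r_n)$, draw the outcomes independently with

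$$\Pr(Y_t=e_i\mid r)=r_{j(t),i}^2.$$

Fix $\mathcal S$ and $T$, and let $P_r$ be the distribution of $Y=(Y_1,\dots,Y_T)$ given $r$. For $y\in V^T$, let $Q(y)$ be the product of the probabilities that $\mathcal S$ successively assigns to $y_1,\dots,y_T$. Then $Q$ is a probability distribution on $V^T$, and $\mathcal S$ suffers loss $-\ln Q(Y)$.

The competitor with $\theta_i'u_j=\ln r_{ji}^2$ predicts the true probabilities, so its loss is $-\ln P_r(Y)$. Each of its $nd$ coordinates is at most $\ln(4d)$ in absolute value. Hence

$$R_{\mathcal S}(T)\ge D-a\,nd\,\ln^2(4d),\qquad\text{where } D=\ln\frac{P_r(Y)}{Q(Y)}. \tag{2}$$

The variable $D$ is bounded below, so $\mathbf ED\in(-\infty,+\infty]$ is well defined.

**Eliminating the learner.** Let $s$ be an independent copy of $r$. Apply Jensen's inequality, and then the Cauchy-Schwarz inequality with $\sum_yQ(y)=1$:

$$
\begin{aligned}
e^{-\mathbf ED}\le\left(\mathbf E\,e^{-D/2}\right)^2
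&=\Bigg(\sum_{y\in V^T}\sqrt{Q(y)}\;\mathbf E\sqrt{P_r(y)}\Bigg)^2\\
&\le\sum_{y\in V^T}\left(\mathbf E\sqrt{P_r(y)}\right)^2
=\mathbf E\sum_{y\in V^T}\sqrt{P_r(y)P_s(y)}
=\mathbf E\prod_{t=1}^Tr_{j(t)}'s_{j(t)}.
\end{aligned}\tag{3}
$$

To check the last equality, multiply out the inner products.

**The Gaussian integral.** Put $\delta_j=\frac12\|r_j-s_j\|^2$. Since $r_j$ and $s_j$ are unit vectors with positive coordinates,

$$0\le r_j's_j=1-\delta_j\le e^{-\delta_j}.$$

In particular, $\delta_j\le1$. Each $j$ occurs at least $T/n-1$ times among $j(1),\dots,j(T)$, so

$$\prod_{t=1}^Tr_{j(t)}'s_{j(t)}\le\exp\Bigg(n-\frac Tn\sum_{j=1}^n\delta_j\Bigg)\le e^n\prod_{j=1}^n\prod_{i=1}^{d-1}e^{-T(r_{ji}-s_{ji})^2/(2n)}.$$

The $k$ differences $r_{ji}-s_{ji}$ on the right are independent, and each has density at most $2\sqrt d$. Therefore

$$e^{-\mathbf ED}\le e^n\left(2\sqrt d\int_{\mathbb{R}}e^{-Tz^2/(2n)}\,dz\right)^k=e^n\left(\frac{8\pi nd}{T}\right)^{k/2}.$$

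Taking logarithms and using (2) proves Theorem 1. ■

**Remark 3** *The earlier arguments first replace the learner by the Bayes mixture, and they differ in what comes next.*

- *Dzhamtyrova and Kalnishkan (2021) estimate the loss of the mixture step by step, using posteriors, moments, and a tail inequality.*
- *The entropy method writes the mutual information as a difference of differential entropies. It then needs an estimator, a bound on its error, the fact that conditioning reduces entropy, and the maximum entropy property of the Gaussian.*
- *Haussler and Opper (1997) prove a finer inequality for the mutual information, in which one average over the prior stays outside the logarithm. An affinity integral like ours must still be evaluated afterwards.*

*In (3), one use of Cauchy-Schwarz removes an arbitrary learner and produces the final integrand. Neither the optimality of the Bayes mixture nor any of these intermediate results is needed.*

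**Remark 4** *Omitting the first inequality in (3) gives the stronger statement $\left(\mathbf E\,e^{-R_{\mathcal S}(T)/2}\right)^2\le e^CT^{-k/2}$. By Markov's inequality, for every $\mathcal S$, $T$, and $z>0$,*

$$\Pr\left(R_{\mathcal S}(T)\le\frac{n(d-1)}2\ln T-C-z\right)\le e^{-z/2}.$$

Appendix A applies the same argument to arbitrary bounded signals.

## 5. The Upper Bound for the Bayesian Algorithm

Like Dzhamtyrova and Kalnishkan (2021), we combine mixability (Vovk, 2001) with a Taylor expansion at the minimiser (Zhdanov and Vovk, 2010). The Hessian bound of Böhning (1992), which we reprove, makes their change of variables unnecessary.

The function $\gamma\mapsto e^{-\lambda(\gamma,y)}$ is a positive multiple of a weighted geometric mean, so it is concave. Jensen's inequality applied to (1) gives $e^{-\lambda(\gamma_t,y_t)}\ge W_t/W_{t-1}$. Since $W_0=1$,

$$\mathrm{Loss}_{\mathcal B_a}(T)\le-\ln W_T=-\ln\left[\left(\frac a\pi\right)^{nd/2}\int_{\mathbb{R}^{nd}}e^{-F(\theta)}\,d\theta\right], \tag{4}$$

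where $F(\theta)=\mathrm{Loss}_\theta(T)+a\|\theta\|^2$.

Up to an affine function of $\theta$, the loss $\lambda(\xi(\theta,x),y)$ equals $\ln\sum_ie^{\theta_i'x}$. Its second derivative in a direction $h\in\mathbb{R}^{nd}$ is thus the variance of the numbers $z_i=h_i'x$ under the distribution $\xi(\theta,x)$. This variance is at most the mean squared distance from the midpoint of their range. Writing $\bar z$ for the arithmetic mean of the $z_i$, we can therefore bound it by

$$\frac{(z_{\max}-z_{\min})^2}{4}\le\frac{(z_{\max}-\bar z)^2+(z_{\min}-\bar z)^2}{2}\le\frac12\sum_{i=1}^d(z_i-\bar z)^2=\frac12h'(\Pi\otimes xx')h.$$

Here $\Pi=I-\frac1d\mathbf 1\mathbf 1'$ is an orthogonal projection of rank $d-1$.

The function $F$ is smooth and $F(\theta)\ge a\|\theta\|^2$, so it has a minimiser $\hat\theta$, where its gradient vanishes. Taylor's formula gives

$$F(\hat\theta+h)\le F(\hat\theta)+h'\left(aI+\tfrac14\Pi\otimes G\right)h.$$

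Substitute this into (4) and use $\int_{\mathbb{R}^m}e^{-h'Mh}\,dh=\pi^{m/2}(\det M)^{-1/2}$, valid for symmetric positive definite $M$. We obtain

$$R_{\mathcal B_a}(T)\le\frac12\ln\det\left(I+\frac{\Pi\otimes G}{4a}\right)=\frac{d-1}2\ln\det\left(I+\frac G{4a}\right),$$

where the equality follows by diagonalising $\Pi$. The second inequality of Theorem 2 is the arithmetic-geometric mean inequality for the eigenvalues of $I+G/(4a)$. ■

## Appendix A. Arbitrary Bounded Signals

Inequality (3) involves no estimator, so it also applies when the signals determine $\theta$ poorly or not at all. It shows that the determinant in Theorem 2 is optimal up to an additive constant on every bounded sequence of signals. For $d=2$, Aggarwal (2026, Lemma 5) derives a related bound from the van Trees inequality, with a smaller coefficient and no additive term.

**Proposition 5** *For every $X>0$ there is $C'=C'(n,d,a,X)$ with the following property. For every sequence of signals with $\|x_t\|\le X$ there is a random process of outcomes such that, for all $\mathcal S$ and $T$,*

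$$\mathbf E\,R_{\mathcal S}(T)\ge\frac{d-1}2\ln\det\left(I+\frac G{4a}\right)-C'.$$

**Proof** Put $\theta_d=0$ and draw $(\theta_1,\dots,\theta_{d-1})$ uniformly from $[0,1]^k$. Given $\theta$, draw $Y_t\in V$ independently according to $\xi(\theta,x_t)$. Let $D=\mathrm{Loss}_{\mathcal S}(T)-\mathrm{Loss}_\theta(T)$, so that $R_{\mathcal S}(T)\ge D-ak$.

Let $\eta$ be an independent copy of $\theta$ and put $h=\theta-\eta$. Let $r_t$ and $s_t$ be the coordinatewise square roots of $\xi(\theta,x_t)$ and $\xi(\eta,x_t)$. The computation (3) applies unchanged and gives

$$e^{-\mathbf ED}\le\mathbf E\prod_{t=1}^Tr_t's_t\le\mathbf E\exp\Bigg(-\frac12\sum_{t=1}^T\|r_t-s_t\|^2\Bigg).$$

All coordinates of $r_t$ and $s_t$ are at least $\varepsilon=e^{-X\sqrt n}/\sqrt d$. The logarithm is $(1/\varepsilon)$-Lipschitz on $[\varepsilon,1]$, so for $i<d$

$$|h_i'x_t|=2\left|\ln\frac{r_{ti}}{s_{ti}}-\ln\frac{r_{td}}{s_{td}}\right|\le\frac4\varepsilon\|r_t-s_t\|.$$

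Put $c=\varepsilon^2/(32d)$. Since $\|h\|^2\le k$,

$$\frac12\sum_{t=1}^T\|r_t-s_t\|^2\ge c\sum_{i=1}^{d-1}h_i'Gh_i\ge c\sum_{i=1}^{d-1}h_i'(4aI+G)h_i-4ack.$$

The density of $(h_1,\dots,h_{d-1})$ is at most 1. Integrating over $\mathbb{R}^k$ yields

$$e^{-\mathbf ED}\le e^{4ack}\left(\frac{\pi}{4ac}\right)^{k/2}\det\left(I+\frac G{4a}\right)^{-(d-1)/2},$$

and the proposition follows on taking logarithms. ■
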